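# Sharp Bernoulli Graph Bounds for Dense Exponential Family Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random graph can be placed between two Bernoulli graphs whose edge probabilities are the extremes of its full conditionals (Butts, 2010). We improve this theorem in two ways. For any random graph with full support, we construct bounds that also hold with probability one and are strictly tighter at every edge that depends on the others. For dense exponential family random graphs satisfying a stability condition, with interactions of either sign, we find the best homogeneous bounds that hold with probability tending to one. Let $p$ be the limiting density and $\sigma^2$ the limiting ratio of the degree variance to its binomial value. If $\sigma\ne1$, the graph can be placed between $G(n,p-\epsilon)$ and $G(n,p+\epsilon)$ if and only if $n\bar\Phi\big(\epsilon\sqrt n/(|\sigma-1|\sqrt{p(1-p)})\big)\to0$, where $\bar\Phi$ is the normal tail. The critical gap is thus asymptotic to $|\sigma-1|\sqrt{2p(1-p)\log n/n}$, and extreme degrees are the only obstruction. If $\sigma=1$, a gap of $o(\sqrt{\log n/n})$ suffices.

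*Keywords:* random graphs, exponential families, Bernoulli graphs, stochastic domination, sandwich theorems

## 1 Introduction

A coupling $L\subseteq Y\subseteq U$ of a dependent random graph $Y$ with Bernoulli graphs $L$ and $U$ controls all monotone statistics of $Y$ at once. Butts (2010, Theorem 1) constructs such a coupling for any $Y$, using for each edge its least and greatest conditional probability given the other edges. Related criteria are due to Holley (1974) and Liggett et al. (1997). These bounds are set by the least favorable configurations, and for dense exponential family random graphs (ERGs) they typically stay a constant distance apart as the order $n$ grows.

Much more is now known about dense ERGs with positive interactions. Away from phase transitions they resemble a homogeneous Bernoulli graph $G(n,p)$ (Bhamidi et al., 2011; Chatterjee and Diaconis, 2013), and an optimal coupling differs from it in $\Theta(n^{3/2})$ edges (Reinert and Ross, 2019; Winstein, 2026). That comparison gives no inclusion. However, Winstein (2025a, Section 6) shows that each full conditional is within $C\sqrt{\log n/n}$ of $p$ with probability $1-n^{-3}$. Inserted into Butts's construction, this gives inclusions with a gap of that order and an unspecified constant, which is the strongest earlier bound we know. For random regular graphs the analogous problem is the sandwich conjecture of Kim and Vu (2004), proved by Behague et al. (2025). For biregular graphs, Klimošová et al. (2020) conjecture that the tightest embedding permitted by extreme degrees is attainable.

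In this paper we prove a statement of that kind for dense ERGs. Theorem 1 first tightens Butts's bounds for arbitrary random graphs with full support. Theorem 2, our main result, gives a necessary and sufficient condition on the gap for stable dense ERGs whose degree variance is not asymptotically binomial. Stability is defined in Section 1.2. It allows negative interactions and low temperatures. The optimal gap is smaller, by a constant factor, than the range of the full conditionals even in a typical realization.

Several ingredients have antecedents. Our interpolation is a form of Russo's (1981) formula and of the generator comparison in Reinert and Ross (2019). Transferring influence between edges is in the spirit of Aizenman and Grimmett (1991). For positive interactions, Bresler et al. (2024) control degrees by a cavity argument, Winstein (2026) approximates the full conditionals by two-star and triangle counts, and Winstein (2025b) identifies the degree variance. We prove the versions of these estimates that we need. The main new step, in Section 3.4, shows that a monotone statistic can exploit an extreme degree at only one end of an edge, and cannot exploit extreme shared partner counts.

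### 1.1 Initial Concepts and Notation

We identify a graph with an element of $\{0,1\}^{\mathcal E}$, where $\mathcal E$ is the set of potential edges. Write $Y_{-e}$ for the entries of $Y$ other than $Y_e$, and put
$$P_e=\Pr(Y_e=1\mid Y_{-e}),\qquad \Lambda_e=\min P_e,\qquad \Psi_e=\max P_e .$$
Butts's bounding graphs have parameters $\Lambda$ and $\Psi$. For a graph statistic $f$, let $\partial_ef$ be its value with $e$ present minus its value with $e$ absent. The *star* at $i$ is the set of pairs containing $i$.

We use Strassen's (1965) theorem in the form
$$\max_{\text{couplings}}\Pr(Y\subseteq X)=1-\max_f\big(\mathbf Ef(Y)-\mathbf Ef(X)\big),\tag{1}$$
where $f$ ranges over increasing functions with values in $[0,1]$. Couplings of $(L,Y)$ and $(Y,U)$ can always be joined, by making $L$ and $U$ conditionally independent given $Y$.

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-K})$ for every $K$. An event is *overwhelming* if its probability is $1-O(n^{-\infty})$. For a power $B$ of $n$, we write $A\prec B$ or $A=O_\prec(B)$ if $\{|A|\le n^\eta B\}$ is overwhelming for every $\eta>0$. All our variables are bounded by powers of $n$, so this is equivalent to $\mathbf E|A|^m=O(n^\eta B^m)$ for all $m$ and $\eta$. The relation is therefore preserved by conditional expectation, as well as by maxima over polynomially many indices. Finally, $A\approx A'$ means $A-A'\prec n^{-1/2}$.

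### 1.2 Dense Exponential Family Models

Fix simple graphs $H_1,\dots,H_r$, where $H_1$ is an edge and $H_l$ has $m_l$ edges and $s_l=\sum_g\binom{\deg g}{2}$ two-stars. Fix real numbers $\theta_1,\dots,\theta_r$, and let $\tau(H,\cdot)$ denote homomorphism density. The associated *dense ERG* is the simple graph on $n$ vertices with
$$\Pr(Y=y)\propto e^{\mathcal H(y)},\qquad \mathcal H(y)=\frac{n^2}{2}T(y),\qquad T=\sum_l\theta_l\,\tau(H_l,\cdot).$$
For a graphon $W$, that is, a symmetric measurable map $[0,1]^2\to[0,1]$, set
$$\mathcal G(W)=T(W)-\int I(W),\qquad I(u)=u\log u+(1-u)\log(1-u).$$
We identify numbers with constant graphons, so that $T(u)=\sum_l\theta_lu^{m_l}$. Chatterjee and Diaconis (2013, Theorems 3.1 and 3.2) show that the normalizing constant is $\exp(\frac{n^2}2\max\mathcal G+o(n^2))$. They also show that, for each $\eta>0$, the graph $Y$ is within cut distance $\eta$ of a maximizer of $\mathcal G$ with probability at least $1-Ce^{-cn^2}$.

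We call the model *stable* if there are $p\in(0,1)$ and $c_0>0$ such that
$$\mathcal G(W)\le\mathcal G(p)-c_0\|W-p\|_2^2\quad\text{for every graphon }W.\tag{2}$$
In particular $T'(p)=\operatorname{logit}p$. Suppose that $\mathcal G(u)$ has a unique maximizer $p$ on $[0,1]$, with $\mathcal G''(p)<0$. Then either of the following conditions gives stability.

* *Positive interactions:* $\theta_l\ge0$ for $l\ge2$. Hölder's inequality gives $\tau(H_l,W)\le\int W^{m_l}$, so $\mathcal G(W)\le\int\mathcal G(W(x,y))\,dx\,dy$, and (2) follows.
* *Replica symmetry:* $\mathcal G$ has a constant maximizer for all parameters near $\theta$. For small $\eta>0$, the model with statistic $(1+\eta)T(W)-\eta T'(p)\int W$ is then still maximized at $p$. Rearranging gives $\mathcal G(W)-\mathcal G(p)\le-\frac{\eta}{1+\eta}\int\mathrm{KL}(W\|p)$, and Pinsker's inequality gives (2).

For a stable model, define
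$$v=p(1-p),\qquad a=v\sum_l\theta_ls_lp^{m_l-2},\qquad \sigma=(1-a)^{-1/2}.$$
We show in Section 3.1 that $a<1$. Degrees turn out to be asymptotically normal with variance $\sigma^2vn$. With positive interactions, $a>0$ whenever a graph with positive coefficient contains a two-star.

## 2 Bernoulli Graph Bounds by Interpolation

Let $Y$ be any random graph, and choose measurable functions $q_e:[0,1]\to[0,1]$. Independently of $Y$ and independently for each $e$, draw $R_e$ uniformly from $[0,1]$, and then draw $X_e$ from the Bernoulli distribution with parameter $q_e(R_e)$. Set $Z^t_e=Y_e$ if $R_e\le t$, and $Z^t_e=X_e$ otherwise. Then $Z^1=Y$, while $Z^0=X$ is a Bernoulli graph with parameters $\int_0^1q_e$.

**Lemma 1.** *For every graph statistic $f$,*
$$\mathbf Ef(Y)-\mathbf Ef(X)=\int_0^1\sum_e\mathbf E\big[\partial_ef(Z^t)\,(P_e-q_e(t))\big]\,dt.\tag{3}$$

*Proof.* Given $Y$, the entries of $Z^t$ are independent with means $tY_e+\int_t^1q_e$, and $\mathbf E[f(Z^t)\mid Y]$ is multilinear in these means. Its derivative in $t$ is $\sum_e\mathbf E[\partial_ef(Z^t)\mid Y]\,(Y_e-q_e(t))$. The first factor does not involve $Y_e$, so we may replace $Y_e$ by $P_e$ on taking expectations. ∎

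Taking $q_e\equiv\Psi_e$ or $q_e\equiv\Lambda_e$ in (3) and applying (1) recovers Butts's bounds. But $P_e$ enters (3) only through its conditional mean given the noisy graph $Z^t_{-e}$, and we can use this to do better.

Suppose that $Y$ has full support, so that $\beta=\min_e\min(\Lambda_e,1-\Psi_e)>0$. For $h\in\mathbb R^{\mathcal E}$, let $\Pr_h$ be the law of $Y$ tilted by $\exp(\sum_gh_gy_g)$. For $t<1$, let $q^-_e(t)$ and $q^+_e(t)$ be the minimum and maximum of $\Pr_h(Y_e=1)$ subject to
$$h_e=0,\qquad \|h\|_\infty\le\log\Big(1+\frac{t}{\beta(1-t)}\Big).\tag{4}$$
Put $\Lambda^*_e=\int_0^1q_e^-$ and $\Psi_e^*=\int_0^1q^+_e$.

**Theorem 1.** *If $Y$ has full support, there is a coupling with $L\subseteq Y\subseteq U$ almost surely, where $L$ and $U$ are Bernoulli graphs with parameters $\Lambda^*$ and $\Psi^*$. Moreover $\Lambda_e\le\Lambda_e^*\le\Psi^*_e\le\Psi_e$, and both outer inequalities are strict unless $Y_e$ is independent of $Y_{-e}$.*

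*Proof.* When $h_e=0$, the probability $\Pr_h(Y_e=1)$ is an average of the values of $P_e$ with positive weights. Since (4) defines a compact set, this proves the inequalities and their strictness. It also shows that $q_e^\pm\in[\beta,1-\beta]$.

Take $q=q^+$. Each value of $Z^t_g$ has conditional probability at least $\beta(1-t)$ given $Y_g$, and this probability changes by $t$ when $Y_g$ changes. By Bayes's rule, the law of $Y$ given $Z^t_{-e}$ is therefore $\Pr_h$ for some $h$ satisfying (4). Hence $\mathbf E[P_e\mid Z^t_{-e}]\le q_e^+(t)$, and (3) is nonpositive for increasing $f$. Now apply (1). The lower bound follows in the same way from $q=q^-$. ∎

To close the gap entirely, one must allow a small probability of failure. Indeed, suppose a stable model has positive interactions and $T(u)$ is nonlinear. If $Y\subseteq G(n,q)$ almost surely, then $q^{\binom n2}$ is at least the probability that $Y$ is complete. This gives $\log q\ge\mathcal G(1)-\mathcal G(p)-o(1)$, and $\mathcal G(1)-\mathcal G(p)>\log p$ by strict convexity of $T(u)$. So $q$ stays bounded away from $p$.

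For $0\le\epsilon_n\le\min(p,1-p)$, let $L\sim G(n,p-\epsilon_n)$ and $U\sim G(n,p+\epsilon_n)$. Let $\Pi^-_n$ and $\Pi_n^+$ be the largest probabilities of $L\subseteq Y$ and of $Y\subseteq U$, respectively, over all couplings.

**Theorem 2.** *Let $Y$ be a stable dense ERG. If $a\neq0$, put*
$$\lambda_n=n\,\bar\Phi\left(\frac{\epsilon_n\sqrt n}{|\sigma-1|\sqrt{p(1-p)}}\right).$$

*(a) If $a\ne0$ and $\lambda_n\to0$, there is a coupling with $\Pr(L\subseteq Y\subseteq U)\to1$.*

*(b) If $a\neq0$ and $\lambda_n\not\to0$, neither $\Pi_n^-$ nor $\Pi_n^+$ tends to 1. If $\lambda_n\to\infty$, both tend to 0.*

*(c) If $a=0$, the conclusion of (a) holds for some $\epsilon_n=o(\sqrt{\log n/n})$.*

**Corollary 1.** *Let $Y$ be a stable dense ERG, let $\epsilon_n=c\sqrt{\log n/n}$ with $c>0$, and put $c^*=|\sigma-1|\sqrt{2p(1-p)}$. If $c\ge c^*$, then*
$$\Pr(f(U)\le x)-o(1)\le\Pr(f(Y)\le x)\le\Pr(f(L)\le x)+o(1),$$
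*uniformly over increasing statistics $f$ and real $x$. If $c<c^*$, then under every coupling each of $L\subseteq Y$ and $Y\subseteq U$ fails with probability tending to one.*

*Proof.* For $a\ne0$, note that $n\bar\Phi(\kappa\sqrt{2\log n})$ tends to 0 if $\kappa\ge1$ and to infinity if $\kappa<1$. For $a=0$ we have $c^*=0$, and (c) applies. ∎

## 3 Proof of Theorem 2

From now on $Y$ is a stable dense ERG, and $Q_e=P_e-p$. Matrices indexed by vertices have zero diagonal.

We use the construction of Section 2 with a common function $q_e=q$ satisfying $|q-p|\le n^{-1/2}\log n$. All estimates are uniform in $q$, $t$ and the vertices involved. Write $Z=Z^t$, and put
$$p_t=tp+\int_t^1q,\qquad \tilde Y_e=Y_e-p,\qquad\tilde Z_e=Z_e-p_t.$$
For $A\subseteq\mathcal E$, let $\mathcal F_{-A}$ be generated by $(Y_e,R_e,X_e)_{e\notin A}$. Then
$$r_e:=\Pr(Z_e=1\mid\mathcal F_{-e})=p_t+tQ_e .$$

### 3.1 The Full Conditionals

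Let $A$ be a set of pairs covering $k$ vertices. Only maps whose image contains those vertices contribute to the iterated difference $\partial_A\mathcal H$. Hence
$$|\partial_A\mathcal H|\le Cn^{2-k}.\tag{5}$$
Since $\operatorname{logit}P_e=\partial_e\mathcal H$, both $P_e$ and $r_e$ are bounded away from 0 and 1. Also $|\partial_eP_g|\le J_{eg}$, where $J_{eg}=C/n$ for adjacent pairs and $J_{eg}=C/n^2$ for disjoint pairs. The symmetric matrix $J$ has bounded row sums.

The first lemma uses the method of Chatterjee (2007).

**Lemma 2.** *If $(u_e)_{e\in A}$ is $\mathcal F_{-A}$-measurable, then*
$$\Pr\Big(\Big|\sum_{e\in A}u_e(Y_e-P_e)\Big|>z\|u\|_2\Big)\le2e^{-cz^2}.$$

*Proof.* Condition on $\mathcal F_{-A}$ and call the sum $F$. Then $|\partial_eF|\le w_e:=|u_e|+\sum_gJ_{eg}|u_g|$, and $\|w\|_2\le C\|u\|_2$. The function $m(s)=\mathbf Ee^{sF}$ satisfies
$$|m'(s)|=\Big|\sum_eu_e\,\mathbf E\big[P_e(1-P_e)\,\partial_ee^{sF}\big]\Big|\le|s|\sum_e|u_e|w_e\,m(s).$$
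So $m(s)\le\exp(Cs^2\|u\|_2^2)$, and Markov's inequality finishes the proof. ∎

Consider a fixed simple graph $F$ with at most two roots, no edge between the roots, and a bounded symmetric matrix assigned to each edge. Its *rooted density* is the average, over injective placements of the vertices with the roots in prescribed positions, of the product of the corresponding matrix entries. Noninjective maps contribute $O(1/n)$ to $\partial_{ij}\mathcal H$, so
$$\operatorname{logit}P_{ij}=G_{ij}(Y)+O(1/n).\tag{6}$$
Here $G_{ij}(M)$ is the sum, over $l$ and the oriented edges $(g,g')$ of $H_l$, of $\theta_l/2$ times the density in $M$ of $H_l-gg'$ with $g,g'$ rooted at $i,j$.

Put $\bar M_i=n^{-1}\sum_kM_{ik}$, $\bar M=n^{-1}\sum_i\bar M_i$ and $a'=vT''(p)-2a$. Expanding over subsets of edges gives
$$G_{ij}(p+M)=\operatorname{logit}p+v^{-1}\big[a(\bar M_i+\bar M_j)+a'\bar M\big]+G^{\ge2}_{ij}(M)+O(1/n),\tag{7}$$
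where $G^{\ge2}$ is a fixed linear combination of rooted densities of graphs with at least two edges.

**Lemma 3.** *We have $a<1$, $2a+a'<1$ and $\Delta:=\max_e|Q_e|\prec n^{-1/2}$.*

*Proof.* Applying (2) to constants gives $T''(p)<1/v$, that is, $2a+a'<1$. Next let
$$\rho(u)=\frac12\sum_l\theta_l\sum_{g\in V(H_l)}u^{\deg g}p^{m_l-\deg g}.$$
Apply (2) to the graphon equal to $u$ where $\min(x,y)\le\eta$ and to $p$ elsewhere. Dividing by $2\eta$ and letting $\eta\to0$ gives
$$(\rho-I)(u)\le(\rho-I)(p)-c_0(u-p)^2.\tag{8}$$
As $\rho''(p)=a/v$, we get $a<1$.

*Step 1: $\Delta$ is small.* For every $\eta_1>0$, the event that $Y$ is within $\eta_1$ of $p$ in cut norm is overwhelming. On this event, the counting lemma (Lovász, 2012) lets us replace $Y$ by $p$ on the edges of a fixed graph at cost $O(\eta_1)$, even in the presence of vertex weights in $[0,1]$.

Condition on the edges outside the star at $i$, and suppose they are within $2\eta_1$ of $p$ in cut norm. As a function of the star, $\mathcal H$ is then a constant plus $n\rho(u)+O(\eta_1n+1)$, where $u$ is the density of the star. There are $\exp(-nI(u)+O(\log n))$ stars of density $u$. By (8), the conditional probability that $|u-p|>\eta$ is at most $\exp(-c\eta^2n+C\eta_1n+C\log n)$. A bound of the same form holds for the event that $i$ has a number of neighbors in a fixed set $A$ differing from $u|A|$ by more than $\eta n$, because only a fraction $2e^{-c\eta^2n}$ of the stars of a given density do so.

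Take $\eta_1$ small, and let $A$ be the neighborhood of another vertex. It follows that, overwhelmingly, all degrees are $(p+O(\eta))n$ and all codegrees are $(p^2+O(\eta))n$. In (6), the counting lemma replaces edges between non-roots by $p$, leaving products of normalized degrees and codegrees. Thus $\{\Delta\le\eta\}$ is overwhelming for every $\eta>0$.

*Step 2: self-consistency.* We claim that $G_{ij}(Y)\approx G_{ij}(P)$. Replace $Y$ by $P$ one edge at a time. The edge being replaced has a non-root endpoint. Fix the positions of all other vertices, and let $i'$ be the position of its other endpoint. The change is a bounded multiple of $n^{-1}\sum_k(Y_{i'k}-P_{i'k})w_k$, where $w_k$ is a product of entries $Y_{kl}$ or $P_{kl}$ with $k,l\ne i'$. Emptying the star at $i'$ changes $w_k$ by $O(1/n)$. Lemma 2 therefore bounds the change by $O_\prec(n^{-1/2})$, which proves the claim.

Now (6), (7) and Taylor's theorem give
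$$Q_{ij}=a(\bar Q_i+\bar Q_j)+a'\bar Q+O(\Delta^2)+O_\prec(n^{-1/2}).$$
Average first over $i$ and $j$, and then over $j$ alone. Since $2a+a'\ne1$ and $a\neq1$, both $\bar Q$ and $\bar Q_i$ are of the order of the error terms. Hence $\Delta\le C\Delta^2+O_\prec(n^{-1/2})$, and Step 1 completes the proof. ∎

**Lemma 4.** *Let $\kappa\in\{1,2\}$. Suppose that $F$ has at least $\kappa$ edges and at least $\kappa$ nonisolated non-root vertices, and that each edge is assigned $\tilde Y$ or $\tilde Z$. Then its rooted density is $O_\prec(n^{-\kappa/2})$.*

*Proof.* We first show that, for a forest $A\subseteq\mathcal E$ of bounded size and $M_e\in\{\tilde Y_e,\tilde Z_e\}$,
$$\mathbf E\Big[\prod_{e\in A}M_e\,\Big|\,\mathcal F_{-A}\Big]\prec n^{-|A|/2}.\tag{9}$$
Given $Y$, the $\tilde Z_e$ are independent with means $t\tilde Y_e$, so we may take $M=\tilde Y$. Relative to independent Bernoulli($p$) variables, the conditional law of $Y_A$ has density proportional to
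$$\prod_{\emptyset\ne B\subseteq A}\Big(1+(e^{h_B}-1)\prod_{e\in B}y_e\Big).$$
For $|B|=1$, Lemma 3 and (5) give $h_B\prec n^{-1/2}$. For $|B|\ge2$, the forest $B$ covers at least $|B|+1$ vertices, so (5) gives $|h_B|\le Cn^{1-|B|}\le Cn^{-|B|/2}$. The normalizing constant is bounded below. On expanding the product, only families of sets $B$ that cover $A$ contribute to the expectation. This proves (9).

Discard isolated non-root vertices. The $2m$th moment of the density is an average over $2m$ independent placements of $F$. Call a non-root vertex of a copy *shared* if another copy uses its position. The probability that $j$ vertices are shared is $O(n^{-j/2})$.

From each copy having $j'<\kappa$ shared vertices, select $\kappa-j'$ edges as follows. If one edge is required, take an edge at an unshared non-root vertex. If two are required, take two that do not form a path between the roots; this is possible because there are two nonisolated non-root vertices. Each selected edge occurs only once in the product, and together they form a forest. With $j$ shared vertices in all, at least $2m\kappa-j$ edges are selected. By (9), the moment is $O(n^{-m\kappa+\eta})$ for every $\eta>0$. ∎

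### 3.2 The Interpolated Graph

For $M,M'\in\{\tilde Y,\tilde Z\}$, define the centered degree and shared partner statistics
$$D_i(M)=n^{-1/2}\sum_kM_{ik},\qquad S_{ij}(M,M')=n^{-1/2}\sum_{k\ne i,j}M_{ik}M'_{jk}.$$
These are $O_\prec(1)$ by Lemma 4. Abbreviate $D_i=D_i(\tilde Z)$ and $S_{ij}=S_{ij}(\tilde Z,\tilde Z)$. Put
$$\sigma_t^2=1+t^2(\sigma^2-1),\qquad\alpha_t=\frac{\sigma_t'}{\sigma_t}=\frac{at}{1-a+at^2},\qquad \xi_e=\mathbf E\Big[\frac{v(Z_e-r_e)}{r_e(1-r_e)}\,\Big|\,Z\Big].$$
Then $|\xi_e|\le C_0$ for a constant $C_0\ge1$, and $\xi_e\approx\tilde Z_e$. Conditioning on $\mathcal F_{-e}$ gives, for every function $g$,
$$\mathbf E[g(Z)\,\xi_e]=v\,\mathbf E[\partial_eg(Z)].\tag{10}$$

**Lemma 5.** *There is a constant $b$ such that*
$$\sqrt n\,\mathbf E[Q_{ij}\mid Z]\approx V_{ij}:=\alpha_t(D_i+D_j)+bt^2S_{ij},\tag{11}$$
$$n^{-1/2}\sum_{k\ne j}\xi_{jk}\approx D_j/\sigma_t^2,\qquad S^*_{ij}:=n^{-1/2}\sum_{k\neq i,j}\tilde Z_{ik}\xi_{jk}\approx S_{ij}.\tag{12}$$

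*Proof.* Apply (7) with $M=\tilde Y$. By Lemma 4, every term of $G^{\ge2}$ is $O_\prec(1/n)$, except for the two-path joining the roots. Writing $\mu=\bar M$, we obtain, for some constant $b$,
$$\sqrt n\,Q_{ij}\approx a\big(D_i(\tilde Y)+D_j(\tilde Y)\big)+bS_{ij}(\tilde Y,\tilde Y)+a'\sqrt n\,\mu.\tag{13}$$
Average over $i$ and $j$. The left side becomes $\sqrt n\mu+O_\prec(n^{-1/2})$ by Lemma 2. The right side becomes $(2a+a')\sqrt n\mu+O_\prec(n^{-1/2})$ by Lemma 4. Thus $\sqrt n\mu\approx0$, and the last term of (13) can be dropped.

Next we claim that
$$n^{-1/2}\sum_kQ_{ik}\approx aD_i(\tilde Y),\qquad n^{-1/2}\sum_kQ_{ik}w_k\approx0,\tag{14}$$
where $w_k$ is any of $M_{ik}$, $M'_{jk}$ or $M_{ik}M'_{jk}$, with $M,M'\in\{\tilde Y,\tilde Z\}$ and $j\ne i$. Substitute (13). In the second sum, the term containing $D_i(\tilde Y)$ is $O_\prec(n^{-1/2})$ by Lemma 4 with $\kappa=1$. In the first sum, the term containing $D_k(\tilde Y)$ is $a\sqrt n\mu$, up to $O_\prec(n^{-1/2})$. Every other term to be discarded is, up to $O(n^{-1/2})$, a multiple of $\sqrt n$ times a rooted density to which Lemma 4 applies with $\kappa=2$. This proves (14).

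Let $\phi$ be a deterministic function that is bounded, with two bounded derivatives. Since $Z_e-r_e=\tilde Z_e-tQ_e$,
$$\phi(P_e)(Z_e-r_e)=\phi(p)(\tilde Z_e-tQ_e)+\phi'(p)Q_e\tilde Z_e+O_\prec(1/n).$$
Hence, by (14),
$$\begin{aligned}n^{-1/2}\sum_k\phi(P_{ik})(Z_{ik}-r_{ik})&\approx\phi(p)\big(D_i-taD_i(\tilde Y)\big),\\ n^{-1/2}\sum_{k\ne i,j}\phi(P_{ik})(Z_{ik}-r_{ik})M_{jk}&\approx\phi(p)\,S_{ij}(\tilde Z,M).\end{aligned}\tag{15}$$

Because $Z_e$ is binary, the regression of $Y_e$ on $Z_e$ given $\mathcal F_{-e}$ is linear:
$$\mathbf E[Y_e-P_e\mid Z_e,\mathcal F_{-e}]=\frac{tP_e(1-P_e)}{r_e(1-r_e)}(Z_e-r_e).$$
The coefficient is a function $\phi(P_e)$ with $\phi(p)\approx t$. Sum over $e=ik$, with weight 1 or $M_{jk}$, and condition on $Z$. Writing a hat for $\mathbf E[\,\cdot\mid Z]$, we find from (14) and (15) that
$$(1-a)\hat D_i(\tilde Y)\approx t\big(D_i-ta\hat D_i(\tilde Y)\big),\qquad \hat S_{ij}(\tilde Y,M)\approx t\hat S_{ij}(\tilde Z,M).$$
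The first relation gives
$$a\hat D_i(\tilde Y)\approx\alpha_tD_i.\tag{16}$$
Applying the second at both $i$ and $j$ gives $\hat S_{ij}(\tilde Y,\tilde Y)\approx t^2S_{ij}$. With (13), these prove (11). For (12), use (15) with $\phi(P_e)=v/(r_e(1-r_e))$, condition on $Z$, and note that $1-t\alpha_t=\sigma_t^{-2}$. ∎

### 3.3 Degrees and Shared Partners

**Lemma 6.** *Let $B$ be an event determined by $Z$ outside the star at $i$. Let $z_k=n^{-1/2}(k-(n-1)p_t)$, and let $\varphi$ be the standard normal density. Uniformly in $B$ and $k$,*
$$\pi_k:=\Pr(B,\ D_i=z_k)=\frac{1+o(1)}{\sigma_t\sqrt{nv}}\,\varphi\Big(\frac{z_k}{\sigma_t\sqrt v}\Big)\Pr(B)+O(n^{-\infty}).$$

*Proof.* Conditioning the $j$th summand on $\mathcal F_{-ij}$ shows that
$$\mathbf E\Big[1_{B,\,D_i=z_k}\sum_j(1-Z_{ij})r_{ij}\Big]=\mathbf E\Big[1_{B,\,D_i=z_{k+1}}\sum_jZ_{ij}(1-r_{ij})\Big].$$
Put $v_t=p_t(1-p_t)$. By (14) and (16), the conditional means of the two sums given $Z$ are, up to $O_\prec(1)$,
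$$nv_t+\sqrt nD_i\big(-p_t+(1-p_t)t\alpha_t\big)\quad\text{and}\quad nv_t+\sqrt nD_i\big(1-p_t-p_tt\alpha_t\big).$$
For $|z_k|\le n^{1/20}$ it follows that
$$\pi_{k+1}=\pi_k\exp\Big(-\frac{z_k}{v\sigma_t^2\sqrt n}+O(n^{-9/10})\Big)+O(n^{-\infty}).$$
Iterate outward from the value of $k$ that minimizes $|z_k|$. There are $O(n^{11/20})$ steps and the products of the multipliers are bounded, so $\pi_k$ has the asserted Gaussian shape in this range. Outside the range both sides of the claim are $O(n^{-\infty})$, since $D_i\prec1$. The identity $\sum_k\pi_k=\Pr(B)$ fixes the constant. ∎

We use the following device twice. Fix $\delta>0$, and put $\zeta_0=\delta\sqrt{\log n}$ and $\omega=8C_0/\zeta_0$. For $z\in[\zeta_0/2,\zeta_0]$, let $h_z$ be the function that is 0 below $z$, 1 above $z+\omega$, and linear in between. Suppose a finite measure $\nu$ and a variable $S$ satisfy
$$\nu(S>z+\omega)\le\tfrac12\nu(S>z-\omega)+\varepsilon\quad\text{for all such }z.\tag{17}$$
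Iterating $\lfloor\zeta_0/4\omega\rfloor$ times, a number of order $\log n$, gives
$$\nu(S>\zeta_0)\le n^{-\gamma}\nu(1)+2\varepsilon\tag{18}$$
for large $n$. Here $\nu(1)$ is the total mass, and $\gamma>0$ depends only on $\delta$ and $C_0$.

**Lemma 7.** *For every $\delta>0$ there is $\gamma\in(0,1)$ such that, for each $i$,*
$$\#\{j\neq i:|S_{ij}|>\zeta_0\}\prec n^{1-\gamma}\qquad\text{and}\qquad\#\{j:|D_j|>\zeta_0\}\prec n^{1-\gamma}.$$

*Proof.* Let $B$ be determined by $Z$ outside the star at $j$. By (10),
$$\mathbf E[1_Bh_z(S_{ij})S^*_{ij}]=vn^{-1/2}\sum_k\mathbf E[1_B\tilde Z_{ik}\,\partial_{jk}h_z(S_{ij})]\le\omega^{-1}\Pr(B,\ S_{ij}>z-\omega).$$
By (12), the left side is at least $(\zeta_0/4)\Pr(B,\ S_{ij}>z+\omega)-O(n^{-\infty})$. So (17) holds for the measure $\Pr(B\cap\cdot)$, and the same argument applies to $-S_{ij}$. After decreasing $\gamma$, we obtain
$$\Pr(B,\ |S_{ij}|>\zeta_0)\le n^{-\gamma}\Pr(B)+O(n^{-\infty}).$$
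Lemma 6 gives the same bound for $D_j$.

Now take distinct $j_1,\dots,j_m$, and omit the terms with $k\in\{j_1,\dots,j_m\}$ from the sums defining their statistics. Each statistic changes by $O(n^{-1/2})$ and no longer involves the stars at the other $j$'s. Apply the bound successively, with $\delta/2$ in place of $\delta$. All $m$ statistics exceed $\zeta_0$ in absolute value with probability $O(n^{-\gamma m})$. The $m$th moment of either count is thus $O(n^{(1-\gamma)m})$. ∎

### 3.4 Transferring Influence Between Edges

Fix an increasing $f$ with values in $[0,1]$. For an array $A_{ij}$ of random variables, put
$$\nu(A)=\sum_{i\ne j}\mathbf E[\partial_{ij}f(Z)\,A_{ij}].$$
This is integration against a positive measure, and we identify events with their indicators. Call a quantity *negligible* if its absolute value is at most $n^{-\gamma}\nu(1)+O(n^{-\infty})$ for some $\gamma>0$, uniformly in $f$ and the other parameters. For example, $\nu(A)$ is negligible if $A_{ij}\prec n^{-\gamma}$.

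For distinct $i,j,k$, let $w_{ijk}$ be a function of $Z$ that involves neither $Z_{ij}$ nor $Z_{jk}$. By (10), both $\mathbf E[\partial_{ij}f\,w_{ijk}\xi_{jk}]$ and $\mathbf E[\partial_{jk}f\,w_{ijk}\xi_{ij}]$ equal $v\mathbf E[w_{ijk}\,\partial_{ij}\partial_{jk}f]$. Summing gives the *exchange identity*
$$\nu\Big(n^{-1/2}\sum_kw_{ijk}\xi_{jk}\Big)=\sum_{j\ne k}\mathbf E\Big[\partial_{jk}f\cdot n^{-1/2}\sum_iw_{ijk}\xi_{ij}\Big].\tag{19}$$

We will choose $w$ so that the inner sum on the right has few nonzero terms. Such sums are small. Let $u_i\in[-1,1]$ be determined by $Z$ outside the star at $k$, and suppose that $O_\prec(n^{1-\gamma})$ of the $u_i$ are nonzero. Then
$$n^{-1/2}\sum_iu_i\tilde Z_{ik}\prec n^{-\gamma/2}.\tag{20}$$
To see this, write $\tilde Z_{ik}=(\tilde Z_{ik}-t\tilde Y_{ik})+t(Y_{ik}-P_{ik})+tQ_{ik}$. The three resulting sums are bounded by Hoeffding's inequality, Lemma 2 and Lemma 3, respectively. Also, in any sum with so few terms, replacing $\xi$ by $\tilde Z$ costs only $O_\prec(n^{-\gamma})$ after multiplication by $n^{-1/2}$.

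**Lemma 8.** *If $a\ne0$, there is $\gamma>0$ such that, for large $n$ and all $x\in[\sqrt{\log n},3\sqrt{\log n}]$,*
$$|\nu(\sqrt n\,Q)|\le\big(|\sigma_t'|\sqrt v\,x+n^{-\gamma}\big)\nu(1)+Cn^{3/2}\bar\Phi(x).$$
*If $a=0$, then $|\nu(\sqrt n\,Q)|\le\delta\sqrt{\log n}\;\nu(1)+O(n^{-\infty})$ for every fixed $\delta>0$.*

*Proof.* By (11), we may replace $\sqrt n\,Q$ by $V$ with negligible error.

*Step 1: large shared partner counts have negligible influence.* Take $w_{ijk}=h_z(S^k_{ij})\tilde Z_{ik}$, where $S^k_{ij}$ is $S_{ij}$ with its $k$th term omitted. For fixed $j$ and $k$, Lemma 7 shows that $O_\prec(n^{1-\gamma})$ of these weights are nonzero. The coefficients $u_i=h_z(S_{ij}^k)\tilde Z_{ij}$ do not involve the star at $k$. By (20), the right side of (19) is therefore negligible.

On the left side of (19), we have $|S_{ij}^k-S_{ij}|\le n^{-1/2}$, so
$$n^{-1/2}\sum_kw_{ijk}\xi_{jk}\ge h_z(S_{ij})S^*_{ij}-C_0\omega^{-1}1\{S_{ij}>z-\omega\}.$$
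By (12), overwhelmingly $h_z(S_{ij})S^*_{ij}\ge(\zeta_0/4)1\{S_{ij}>z+\omega\}$. Thus (17) holds with negligible $\varepsilon$. The same argument applies to $-S$, and (18) shows that $\nu(|S|>\zeta_0)$ is negligible. Consequently,
$$\nu\big(|A|\,1\{|S|>\zeta_0\}\big)\text{ is negligible whenever }A_{ij}\prec1.\tag{21}$$
If $a=0$, then $V=bt^2S$. Since $\delta$ is arbitrary, this proves the second assertion.

*Step 2: only one endpoint contributes an extreme degree.* Suppose $a\ne0$. Put
$$\zeta=\sigma_t\sqrt v\,x,\qquad D_i^j=D_i-n^{-1/2}\tilde Z_{ij},\qquad \chi_{ij}=1\{|D^j_i|>\zeta/3\}.$$
The indicator $\chi_{ij}$ does not involve the star at $j$. By Lemma 7, it is nonzero for $O_\prec(n^{1-\gamma})$ values of $i$.

Use (19) with $w_{ijk}=\chi_{ij}$, and again with $w_{ijk}=\chi_{ij}\tilde Z_{ik}$. In both cases (20), applied to the star at $j$, makes the right side negligible. By (12), $\nu(\chi_{ij}D_j)$ and $\nu(\chi_{ij}S_{ij})$ are negligible. So are the corresponding quantities with $i$ and $j$ interchanged. We may therefore replace $V$ by
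$$V'_{ij}=\alpha_t\big[(1-\chi_{ji})D_i+(1-\chi_{ij})D_j\big]+bt^2(1-\chi_{ij}-\chi_{ji})S_{ij}.$$

Since $|\alpha_t|\ge ct$, we can fix $\delta$ so small that $|b|t^2\zeta_0\le|\alpha_t|\zeta/4$ for all $t$. When $|S_{ij}|\le\zeta_0$, there are three cases.

* If both indicators vanish, then $|V'_{ij}|\le|\alpha_t|(2\zeta/3+2n^{-1/2}+\zeta/4)\le|\alpha_t|\zeta$.
* If both equal one, then $|V'_{ij}|\le|\alpha_t|\zeta/4$.
* If exactly one equals one, then $V'_{ij}$ is $\alpha_tD_i$ or $\alpha_tD_j$.

By (21) and symmetry, up to a negligible error,
$$|\nu(V')|\le|\alpha_t|\zeta\,\nu(1)+2|\alpha_t|\,\nu\big((|D_i|-\zeta)_+\big).$$
Note that $|\alpha_t|\zeta=|\sigma_t'|\sqrt v\,x$.

*Step 3: degrees beyond $\zeta$.* Let $\psi(z)=(|z|-\zeta+n^{-1/2})_+$. Then $(|D_i|-\zeta)_+\le\psi(D_i^j)$, and $\psi(D_i^j)$ does not involve $Z_{ij}$. For each $i$, (10) and (12) give
$$\begin{aligned}v\sum_j\mathbf E[\partial_{ij}f\,\psi(D_i^j)]&=\mathbf E\Big[f\sum_j\xi_{ij}\psi(D_i^j)\Big]\\&\le C\sqrt n\,\mathbf E\big[|D_i|\psi(D_i)+1\{|D_i|>\zeta-2n^{-1/2}\}\big]+O(n^{-\infty}).\end{aligned}$$
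A standard normal variable $N$ satisfies $\mathbf E[N(N-x)_+]=\bar\Phi(x)$. By Lemma 6, the last expectation is therefore $O(\bar\Phi(x))$. Summing over $i$ completes the proof; the $O(n^{-\infty})$ errors are absorbed because $\bar\Phi(x)\ge n^{-5}$. ∎

### 3.5 Sufficiency and Necessity

*Proof of Theorem 2(a) and (c).* Suppose $a\ne0$ and $\lambda_n\to0$. Let $x_n$ be the argument of $\bar\Phi$ in $\lambda_n$, and put $x=\min(x_n,3\sqrt{\log n})-1/\log n$. Then $x\ge\sqrt{\log n}$ for large $n$, and $n\bar\Phi(x)\to0$. Choose
$$q(t)=p+n^{-1/2}\big(|\sigma_t'|\sqrt v\,x+n^{-\gamma}\big).$$
By (3) and Lemma 8, every increasing $f$ with values in $[0,1]$ satisfies
$$\mathbf Ef(Y)-\mathbf Ef(X)\le Cn\bar\Phi(x)\to0.$$
As $\sigma_t$ is monotone, $\int_0^1|\sigma_t'|\,dt=|\sigma-1|$. Hence $\int_0^1q\le p+\epsilon_n$ for large $n$, and (1) gives $\Pi_n^+\to1$. Lemma 8 is two-sided, so replacing $q$ by $2p-q$ gives $\Pi_n^-\to1$. Joining the couplings proves (a).

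If $a=0$, the same argument works with $q\equiv p\pm\delta\sqrt{\log n/n}$ for every fixed $\delta>0$. Letting $\delta\to0$ sufficiently slowly proves (c). ∎

*Proof of Theorem 2(b).* Both $\Pi_n^\pm$ increase with $\epsilon_n$. It therefore suffices to take $\lambda_n=\lambda$ fixed, and to bound $\limsup\Pi^\pm_n$ by a number less than one that tends to zero as $\lambda\to\infty$.

Let $x=x_n$, so that $n\bar\Phi(x)=\lambda$, and let $s=\operatorname{sign}(\sigma-1)$. For a graph $G$, let $N(G)$ count the vertices with
$$s\big(\deg i-(n-1)p\big)>\sigma\sqrt{nv}\,(x+1/x).$$
Apply Lemma 6 to $Y$ with $t=1$, and to $U$ with $t=0$ and $q\equiv p+\epsilon_n$. The standardized thresholds are $x+1/x$ and $x+\sigma/x+O(x/n)$. The means of $N(Y)$ and $N(U)$ thus tend to $\lambda e^{-1}$ and $\lambda e^{-\sigma}$.

Deleting the edges among $m$ given vertices shifts their standardized degrees by $O(n^{-1/2})$, which changes the tail probabilities by a factor $1+o(1)$. Successive applications of Lemma 6 then show that the $m$th factorial moments tend to the $m$th powers of the limiting means. Both counts are therefore asymptotically Poisson.

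The inclusion $Y\subseteq U$ forces $sN(Y)\le sN(U)$. Hence
$$\Pi_n^+\le1-\sup_k\big[\Pr(sN(Y)>k)-\Pr(sN(U)>k)\big].$$
Since $s(\lambda e^{-1}-\lambda e^{-\sigma})>0$, the supremum has a positive limit, and this limit tends to one as $\lambda\to\infty$. For $\Pi_n^-$, replace $s$ by $-s$ and $U$ by $L$. ∎

The last proof also shows that the largest value of $|D_i(\tilde Y)|$ is $(1+o(1))\sigma\sqrt{2v\log n}$ in probability when $a\ne0$. By (14), with probability tending to one,
$$\max_e|P_e-p|\ge(1-o(1))\,|a|\,\sigma\sqrt{2v\log n/n}=(1+1/\sigma-o(1))\,c^*\sqrt{\log n/n}.$$
A gap chosen to cover the realized full conditionals thus exceeds the optimal one by a factor of at least $1+1/\sigma-o(1)$.

## 4 Sample Applications

### 4.1 Triadic Clustering

Butts (2010, Section 3.1) studies the model whose statistics are the number of edges and $3/n$ times the number of triangles. This is the dense ERG with $H_2$ a triangle. For $\theta_2>0$, his bounds converge to $\operatorname{logit}^{-1}(\theta_1)$ and $\operatorname{logit}^{-1}(\theta_1+3\theta_2)$.

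The model is stable whenever $\theta_1u+\theta_2u^3-I(u)$ has a unique nondegenerate maximizer $p$. In that case $a=3\theta_2p^2(1-p)$.

For example, take $\theta=(-3/4,1)$. The function just displayed is strictly concave, with $p=1/2$, so $a=3/8$ and $\sigma=\sqrt{8/5}$. The original bounds converge to about $0.321$ and $0.905$. Corollary 1 replaces them, with probability tending to one, by
$$\frac12\pm c^*\sqrt{\frac{\log n}{n}},\qquad c^*=\frac{\sqrt{8/5}-1}{\sqrt2}=0.1873\ldots,$$
and no smaller constant works on either side.

### 4.2 Penalties on Unequal Degrees

Let $H_2$ be a two-star and let $\theta_2<0$. Then $T$ is concave on graphons, so $\mathcal G$ is strongly concave. The model is thus stable however strong the penalty, and $a=\theta_2p(1-p)$.

With $\theta_1=-\theta_2$ we have $p=1/2$. The original bounds converge to $\operatorname{logit}^{-1}(\pm|\theta_2|)$, which approach 0 and 1 as the penalty grows. In contrast, the optimal gap tends to zero for every fixed $\theta_2$, with constant
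$$c^*=\frac1{\sqrt2}\Big(1-\big(1+|\theta_2|/4\big)^{-1/2}\Big)<\frac1{\sqrt2}.$$
Here the obstruction is reversed. Degrees in $Y$ are unusually even, and the limit is set by the least connected vertex of $U$ and the most connected vertex of $L$.

## 5 Conclusion

Replacing edges gradually yields Bernoulli bounds that improve on the extreme full conditionals for every dependent random graph with full support. For stable dense ERGs with $a\ne0$, it determines exactly which homogeneous bounds hold with probability tending to one. The answer depends on the model only through its density and its degree variance.

Several cases remain open. For $a=0$ we have shown that the gap can be taken to be $o(\sqrt{\log n/n})$, but we have not found its order. Theorem 2 also does not cover critical points, coexisting phases, nonconstant optimal graphons or sparse models. Lemma 1 holds in all of these settings and offers a starting point for them.

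## 6 References

Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *Journal of Statistical Physics*, 63:817–835.

Behague, N., Il'kovič, D., and Montgomery, R. (2025). A proof of the Kim–Vu sandwich conjecture. arXiv:2510.20765.

Bhamidi, S., Bresler, G., and Sly, A. (2011). Mixing time of exponential random graphs. *Annals of Applied Probability*, 21:2146–2170.

Bresler, G., Nagaraj, D., and Nichani, E. (2024). Metastable mixing of Markov chains: Efficiently sampling low temperature exponential random graphs. *Annals of Applied Probability*, 34. arXiv:2208.13153.

Butts, C. T. (2010). Bernoulli graph bounds for general random graphs. Manuscript, University of California, Irvine.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321.

Chatterjee, S. and Diaconis, P. (2013). Estimating and understanding exponential random graph models. *Annals of Statistics*, 41:2428–2461.

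Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics*, 36:227–231.

Kim, J. H. and Vu, V. H. (2004). Sandwiching random graphs: Universality between random graph models. *Advances in Mathematics*, 188:444–469.

Klimošová, T., Reiher, C., Ruciński, A., and Šileikis, M. (2020). Sandwiching biregular random graphs. arXiv:2010.15751.

Liggett, T. M., Schonmann, R. H., and Stacey, A. M. (1997). Domination by product measures. *Annals of Probability*, 25:71–95.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society, Providence.

Reinert, G. and Ross, N. (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability*, 29:3201–3229.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237.

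Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439.

Winstein, V. (2025a). Concentration via metastable mixing, with applications to the supercritical exponential random graph model. arXiv:2503.07571.

Winstein, V. (2025b). Quantitative central limit theorems for exponential random graphs. arXiv:2507.10531.

Winstein, V. (2026). Wasserstein distances between ERGMs and Erdős–Rényi models. arXiv:2601.14170.
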